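\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\ee}{\mathrm e}
\newcommand{\Lex}{L_{\rm ex}}

\begin{document}
\title{Dynamic Coded Distributed Computing under Arbitrary Feasible Disconnections: The Sharp Approximation Factor $2+1/\mathrm e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic coded distributed computing, clusters of workers arrive and individual workers disconnect before the Shuffle phase. Li, Cheng, and Wu proved that their Cartesian product scheme is within a factor of $2$ of optimal with arrivals, and $4$ without, provided that nobody disconnects and that competing schemes are one-shot. We remove both provisos in their model, which has uncoded file storage and independent intermediate values. We keep their placement and give a new delivery and a new reassignment rule. For every disconnection pattern that the placement tolerates, the resulting load is at most $2+1/\ee<2.37$ times the optimum over all placements, reassignments, and Shuffle codes. The competing placement may know the disconnections, and the competing code may be nonlinear and interactive. No placement chosen without knowledge of the disconnections can guarantee a smaller constant over these patterns. When nobody disconnects, we lower both earlier factors to $3/2$, again against all Shuffle codes. The proofs rest on a converse that allows unequal caches and unequal numbers of Reduce functions.
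\end{abstract}

\section{Introduction}
A MapReduce job \cite{dean} turns input files into intermediate values (IVs), shuffles the IVs among the workers, and reduces them to outputs. Coded distributed computing (CDC) \cite{li} shortens the Shuffle by mapping each file several times, so that one transmission can serve several workers, as in coded caching \cite{mn}.

Li, Cheng, and Wu \cite{lcw} recently introduced a version of CDC in which the set of workers changes during the Map phase. New clusters bring storage but no Reduce function. Disconnected workers take their caches with them and leave their functions to the survivors. The scheme of \cite{lcw} places files by a Cartesian product of cluster-wise designs, and it completes the job whenever some cluster loses fewer workers than it has copies of each file. We call such disconnection patterns \emph{feasible}. The optimality guarantee \cite[Theorem~3]{lcw} is a factor of $2$ with arrivals and $4$ without. It assumes that no worker disconnects, and it compares only with one-shot XOR schemes. The extension to all feasible patterns and to general Shuffle codes is posed there as an open problem.

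Disconnections create two difficulties. After reassignment, the workers differ both in cache size and in the number of their functions. A placement can then correlate the replication of a file with the number of IVs requested from it, and the usual convexity argument no longer gives a placement-free converse. In addition, a multicast group may shrink to two or three workers, none of whom can compute the XOR of all the requested packets. A constant-factor guarantee has to show that every competing scheme also suffers from such a shortage of senders.

We resolve the open problem and determine the best constant. The contributions, all in the model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item We give a one-shot delivery for the Cartesian product placement and a polynomial-time reassignment rule. For every feasible pattern, their load is within a factor of $2+1/\ee$ of the best load over all placements, reassignments, and Shuffle codes (Theorem~\ref{thm:gap}(a)).
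\item We show that this constant is optimal among all schemes whose placement does not depend on the disconnections, whatever reassignment and Shuffle code they use (Theorem~\ref{thm:sharp}). In particular, the factor $2$ of \cite{lcw} cannot be extended to all feasible patterns.
\item Without disconnections, we replace the factors $2$ and $4$ by $3/2$, against all Shuffle codes. With a single initial cluster and no disconnections, the load is exactly optimal (Theorem~\ref{thm:gap}(b)).
\item We prove a converse for every uncoded placement and every assignment of each function to one worker (Theorem~\ref{thm:converse}). It implies that the gain over uncoded shuffling is at most the total normalized storage of the connected workers, however unevenly the functions are assigned.
\end{itemize}

\subsection{Related Work}
\textbf{Heterogeneous CDC.}
The hypercuboid design of Woolsey, Chen, and Ji \cite{woolsey} is a product placement with one copy of each file per cluster. It is optimal within a constant factor for its own file and function assignment. Xu and Tao \cite{xutao} allow general storage sizes and, for two particular function assignments, prove constant gaps to an equivalent homogeneous system; see also \cite{xst}. Wang and Wu \cite{wangwu} optimize the sizes of the coded messages for a prescribed placement and assignment. The worker set is fixed in these works. Our placement is that of \cite{lcw}, which builds on \cite{wang}. Our multicast groups follow \cite{lcw,woolsey}, and zero padding and unequal sender shares appear in \cite{xutao,wangwu,ibrahim}.

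\textbf{Converse bounds.}
The bounds of \cite{li,yu,umbrella} are expressed through the numbers of nodes that store and request each IV. It is noted in \cite{yu} that this kind of argument tolerates several rounds of communication. When all workers have equally many functions, Theorem~\ref{thm:converse} gives the CDC bound of \cite{li} and the bound $(K-t)/(t+1)$ for caching with uncoded placement \cite{wan,yma}. Device-to-device caching with unequal caches and equal file sizes is treated in \cite{ibrahim}. We use the induction step of \cite{li,yu} and the greedy vector of a polymatroid \cite{edmonds}. The new step compares the holders of one file with the holders of a second file and then symmetrizes over the pair.

\textbf{Changing populations.}
Coded elastic computing \cite{cec} reallocates computation over coded data. Caching with inactive users \cite{liao} and hotplug caching \cite{hotplug} fix the caches before the active users are known, but they have a server and no tasks to reassign. For equal caches and a server, the cost of uncoordinated placement is a factor of at most $3/2$ \cite{yan}. Theorems~\ref{thm:gap} and~\ref{thm:sharp} answer the corresponding question for dynamic CDC.

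\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $y^+=\max\{y,0\}$. For numbers $x_i$ and an index set $\cc A$, we put $x(\cc A)=\sum_{i\in\cc A}x_i$. Entropies are in bits, and $\ee$ is the base of the natural logarithm.

\subsection{Paper Organization}
Sections~\ref{sec:model} and~\ref{sec:results} contain the model and the theorems. Sections~\ref{sec:numerical} and~\ref{sec:example} evaluate small systems. The scheme is specified in Section~\ref{sec:scheme}, and Section~\ref{sec:conclusion} lists what remains open. The appendices prove the converse, the approximation factors, and the sharpness result.

\section{System Model}\label{sec:model}
\subsection{Problem Formulation}
We use the model of \cite{lcw}. There are $N$ files and $C$ clusters $\cc K_1,\ldots,\cc K_C$ that partition the workers $[K]$. Clusters $1,\ldots,C_{\rm ini}$, with $C_{\rm ini}\ge1$, are initial. The other $C_{\rm new}=C-C_{\rm ini}$ arrive later. Cluster $c$ has $K_c$ workers and an integer replication level $t_c\in[K_c-1]$. Each of its workers stores the fraction
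\[
\mu_k=t_c/K_c,\qquad k\in\cc K_c,
\]
of the files. Throughout, $N$ is a multiple of $F=\prod_c\binom{K_c}{t_c}$. There are as many Reduce functions as initial workers, say $Q$, and each initial worker starts with one of them.

\textbf{Map Phase:}
A \emph{placement} $\cc M$ gives each worker $k$ a set $\cc M_k\subseteq[N]$ of $\mu_kN$ files. From these it computes its local IVs $v_{q,n}$, $q\in[Q]$, $n\in\cc M_k$. The $QN$ IVs are independent and uniform on $\{0,1\}^T$. As in \cite{lcw}, $T$ may be enlarged so that IVs can be cut in any given rational proportions.

\textbf{Disconnection and Reassignment:}
A set $\cc D$ of workers disconnects, and $\cc V=[K]\setminus\cc D$ remains. The set $\cc D$ is \emph{feasible} if $|\cc D\cap\cc K_c|<t_c$ for at least one $c$. Surviving initial workers keep their functions, and every abandoned function goes to one worker of $\cc V$. Let $\cc Q_k$ be the resulting set of functions of $k\in\cc V$, and let $\gamma_k=|\cc Q_k|$. Thus an \emph{assignment} $\bg$ is a nonnegative integer vector with $\gamma(\cc V)=Q$ and with $\gamma_k\ge1$ for each surviving initial worker.

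\textbf{Shuffle and Reduce Phases:}
A \emph{Shuffle code} is a sequence $X=(X_1,X_2,\ldots)$ of finitely many broadcast messages with prescribed lengths and prescribed senders in $\cc V$. Each message is an arbitrary function of the earlier messages and of the local IVs of its sender. From $X$ and its local IVs, every $k\in\cc V$ must recover $v_{q,n}$ for all $q\in\cc Q_k$ and $n\in[N]$. The code is \emph{one-shot} if each message is an XOR of IV pieces and each intended receiver obtains a missing piece from that message and its local IVs alone.

\begin{definition}[Loads]
Let $L_k$ be the number of bits sent by worker $k$, divided by $NQT$. The load is $L=\sum_{k\in\cc V}L_k$. Let $L^*(\cc M,\cc D,\bg)$ be its infimum over all $T$ and all Shuffle codes, with value $\infty$ if no code exists. Put
\begin{align*}
L^*(\cc D,\bg)&=\min_{\cc M}L^*(\cc M,\cc D,\bg),\\
L^*(\cc D)&=\min_{\bg}L^*(\cc D,\bg).
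\end{align*}
\end{definition}

The benchmark $L^*(\cc D)$ may choose every cache, including the initial ones, after seeing all arrivals and disconnections. Our scheme has no such freedom.

\subsection{Preliminaries}
\begin{definition}[Cartesian product placement \cite{lcw,wang}]\label{def:cart}
A \emph{group} is a set $\cc T\subseteq[K]$ with $|\cc T\cap\cc K_c|=t_c$ for every $c$. The files are divided into $F$ equal batches, one for each group. Batch $\cc T$ is stored by exactly the workers in $\cc T$.
\end{definition}

The array in \cite{lcw} repeats each storage pattern $\prod_ct_c$ times; we merge these repetitions. If $\cc D$ is feasible, then every group meets $\cc V$, so every file survives. A \emph{packet} is $NT/F$ bits, the size of the IVs of one function from one batch.

\section{Main Results}\label{sec:results}
Let $\tau=\sum_ct_c$ and $\rho_c=(K_c-t_c)/t_c$. Let $\rho_{\max}$ be the largest $\rho_c$ of an initial cluster, and let $t_\star$ be the largest $t_c$ among the initial clusters that attain it. For $k\in\cc V\cap\cc K_c$, define
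\begin{equation}\label{eq:da}
d_k=\gamma_k(1-\mu_k),\qquad a_k=d_k/\mu_k=\gamma_k\rho_c .
\end{equation}
Worker $k$ lacks $Nd_k$ of the IVs that it needs. For nonempty $\cc S\subseteq\cc V$, put $\varphi(\cc S)=a_k$ if $\cc S=\{k\}$, and otherwise
\begin{equation}\label{eq:phi}
\varphi(\cc S)=\max\Bigl\{\max_{k\in\cc S}a_k,\ \frac{a(\cc S)}{|\cc S|-1}\Bigr\}.
\end{equation}

\begin{theorem}[Achievable load]\label{thm:load}
For every feasible $\cc D$ and every assignment $\bg$, the Cartesian product placement admits a one-shot code with load
\begin{equation}\label{eq:load}
\Lex(\cc D,\bg)=\frac1{QF}\sum_{\cc T}\varphi(\cc T\cap\cc V),
\end{equation}
where the sum is over all groups.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:delivery}.
\end{IEEEproof}

If nobody disconnects, the assignment is the initial one, and part of each IV can be delivered more cheaply.

\begin{proposition}[Load without disconnections]\label{prop:nodisc}
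Let $\cc D=\emptyset$. The Cartesian product placement admits a one-shot code with load $L_0$, where $QL_0=\rho_1$ if $C=1$. If $C\ge2$, then $QL_0=\min_{0\le\lambda\le\rho_{\max}}R_\lambda$, with
\begin{align}
R_\lambda={}&\sum_{c\le C_{\rm ini}}\frac{t_c(\rho_c-\lambda)^+}{t_c+1}\nonumber\\
&+\max\Bigl\{\lambda,\ \sum_{c\le C_{\rm ini}}\frac{t_c\min\{\rho_c,\lambda\}}{\tau-1}\Bigr\}.\label{eq:Rl}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:nodisc}. The case $C=1$ is the scheme of \cite{li}.
\end{IEEEproof}

The next theorem makes no use of the cluster structure.

\begin{theorem}[Converse for all Shuffle codes]\label{thm:converse}
For every placement, disconnection set, assignment, and Shuffle code, and for every $\cc B\subseteq\cc V$,
\begin{equation}\label{eq:converse}
\frac{d(\cc B)}Q\le\mu(\cc B)\,L+\sum_{k\in\cc V\setminus\cc B}L_k .
\end{equation}
Consequently $QL^*(\cc D,\bg)\ge\Theta(\bg)$, where
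\begin{equation}\label{eq:Theta}
\Theta(\bg)=\max\Bigl\{\frac{d(\cc V)}{\mu(\cc V)},\ \max_{\cc B\subseteq\cc V}\frac{d(\cc B)}{1+\mu(\cc B)}\Bigr\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Uncoded shuffling has load $d(\cc V)/Q$. The first term of \eqref{eq:Theta} therefore says that the coding gain is at most $\mu(\cc V)$. For $\cc D=\emptyset$ and $\cc B$ an initial cluster, the second term is $(K_c-t_c)/(t_c+1)$, which \cite[Theorem~2]{lcw} establishes for one-shot codes. We will often use that, for $\theta>0$, the inequality $\Theta(\bg)\le\theta$ is equivalent to
\begin{equation}\label{eq:test}
d(\cc V)\le\theta\mu(\cc V)\quad\text{and}\quad\sum_{k\in\cc V}(d_k-\theta\mu_k)^+\le\theta .
\end{equation}

Our reassignment rule selects an assignment $\hat\bg$ that minimizes $\Theta$. Section~\ref{sec:complexity} finds one in time polynomial in $N$ and $K$.

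\begin{theorem}[Approximation factors]\label{thm:gap}
\emph{(a)} For every feasible $\cc D$ and every assignment $\bg$,
\[
\Lex(\cc D,\bg)\le(2+1/\ee)\,L^*(\cc D,\bg).
\]
Moreover,
\begin{equation}\label{eq:main}
\Lex(\cc D,\hat\bg)\le(2+1/\ee)\,L^*(\cc D).
\end{equation}

\emph{(b)} Let $\cc D=\emptyset$. If $C_{\rm ini}=1$ or $\tau\le2$, then $L_0=L^*(\emptyset)$. Otherwise,
\begin{equation}\label{eq:nodiscgap}
\frac{L_0}{L^*(\emptyset)}\le1+
\begin{cases}
\frac1{t_\star+1},&C_{\rm new}\ge1,\\[3pt]
\max\bigl\{\frac1{t_\star+1},\frac1{\tau-1}\bigr\},&C_{\rm new}=0.
\end{cases}
\end{equation}
In all cases $L_0\le\frac32L^*(\emptyset)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

For comparison, the bound of \cite[Theorem~3]{lcw} with arrivals is $1+1/t_\star$, relative to one-shot codes. Theorem~\ref{thm:gap} concerns the deliveries of Section~\ref{sec:scheme}; we make no claim about the delivery of \cite{lcw} under disconnections.

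\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\epsilon>0$, there is a list of clusters, only one of them initial, with the following property. For every multiple $N$ of $F$ and every placement $\cc M$, some feasible $\cc D$ satisfies
\[
\min_{\bg}L^*(\cc M,\cc D,\bg)\ge(2+1/\ee-\epsilon)\,L^*(\cc D).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

Thus \eqref{eq:main} cannot be improved by a different code, by a different reassignment, or by a different placement that does not depend on $\cc D$. This holds even if all arrivals are announced at the start.

\section{Numerical Results}\label{sec:numerical}
Table~\ref{tab:loads} lists exact values of $QL$, with each cluster written as $(K_c,t_c)$. In the first five rows nobody disconnects. They compare \cite[Corollary~1]{lcw}, and the equality cases stated after it, with Proposition~\ref{prop:nodisc}. The first row is the example on which the factor $2$ of \cite{lcw} is attained. The last row is the worked example of \cite{lcw}, in which one initial worker disconnects. There \eqref{eq:load} gives the same load as \cite{lcw}.

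\begin{table}[t]
\centering
\caption{Values of $QL$ and the lower bound $\Theta(\hat\bg)$}
\label{tab:loads}
\begin{tabular}{llcccc}
\hline
Initial&Arriving&$|\cc D|$&\cite{lcw}&Here&Bound\\
\hline
$(2,1)$&$(4,3)$&0&$1$&$1/2$&$1/2$\\
$(6,4)$&$(4,2)$&0&$1/2$&$2/5$&$2/5$\\
$(4,1),(4,1)$&none&0&$6$&$3$&$3$\\
$(6,1),(4,2)$&$(2,1)$&0&$5$&$3$&$5/2$\\
$(2,1),(2,1),(2,1)$&none&0&$3/2$&$3/2$&$1$\\
$(2,1)$&$(3,2)$&1&$2/3$&$2/3$&$5/13$\\
\hline
\end{tabular}
\end{table}

The fifth row shows that $3/2$ cannot be lowered for one-shot codes on the Cartesian product placement. Suppose that an XOR had three receivers. Together with its sender they are four workers, two of whom form a cluster. Some receiver lies outside this pair, and both members of the pair must know its piece. But the two share no file. Hence one-shot codes have $QL\ge d(\cc V)/2=3/2$. When $40$ divides $N$, the scheme of \cite{li} on all six workers has $QL=1$.

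\section{Illustrative Example}\label{sec:example}
Take the initial cluster $\{1,2,3,4\}$ with $t_1=2$ and the arriving cluster $\{5,6,7\}$ with $t_2=2$. Let $N=F=18$, so that a packet is one IV, and let $\cc D=\{4,7\}$. Giving the abandoned function to an initial worker yields $\Theta=4/5$. Giving it to worker $5$ yields $\Theta=11/17$, so we do that. Then
\[
(a_1,a_2,a_3,a_5,a_6)=(1,1,1,\tfrac12,0).
\]

Consider the group $\{1,2,5,7\}$. In it, worker $1$ is to receive half of its IV from batch $\{2,3,5,7\}$ and half of its IV from batch $\{2,4,5,7\}$. Workers $2$ and $5$ know both halves. Worker $2$ is treated symmetrically. Worker $5$ is to receive half of its IV from batch $\{1,2,6,7\}$.

Worker $5$ sends the XOR of the first three quarters of the strings meant for workers $1$ and $2$. Worker $1$ sends the last quarter for worker $2$, added to a quarter packet for worker $5$. Worker $2$ sends the last quarter for worker $1$, added to the other quarter packet for worker $5$. The group costs $5/4$ packets.

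Each of the three pairs inside $\{1,2,3\}$, combined with $\{5,6\}$, $\{5,7\}$, and $\{6,7\}$, costs $1$, $5/4$, and $1$. Each of the three pairs that contain worker $4$ costs $1$, $3/2$, and $1$. The total is $81/4$ packets, against $33$ without coding. Thus $\Lex=9/32$, while $L^*(\cc D)\ge11/68$. The ratio is below $1.74$.

\section{General Achievable Scheme}\label{sec:scheme}
\subsection{File Placement}
We use Definition~\ref{def:cart}. As explained in \cite{lcw}, it can be built as the clusters arrive. When cluster $c$ appears, each existing batch is cut into $\binom{K_c}{t_c}$ equal parts, and each part is stored by a different $t_c$-subset of $\cc K_c$. No earlier cache changes.

\subsection{Reduce Function Reassignment}
Once $\cc D$ is known, we choose an assignment $\hat\bg$ with the least value of \eqref{eq:Theta}. All abandoned functions are placed together. The delivery below works for any assignment.

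\subsection{Delivery}\label{sec:delivery}
\begin{lemma}[Exchange]\label{lem:exchange}
Let $|\cc S|\ge2$. Suppose that each $k\in\cc S$ wants a string of $a_k\ge0$ packets, with $a_k$ rational, that is known to all other members of $\cc S$. Then one-shot messages of total length $\varphi(\cc S)$, as in \eqref{eq:phi}, deliver all the strings.
\end{lemma}
\begin{IEEEproof}
Write $\varphi=\varphi(\cc S)$ and assume $\varphi>0$. By \eqref{eq:phi}, the numbers $\varphi-a_j$ are nonnegative and their sum is at least $\varphi$. Hence
\[
\ell_j=\frac{\varphi\,(\varphi-a_j)}{\sum_{i\in\cc S}(\varphi-a_i)}
\]
satisfies $0\le\ell_j\le\varphi-a_j$ and $\ell(\cc S)=\varphi$. In particular $\ell(\cc S\setminus\{k\})\ge a_k$. Pad the string of $k$ with zeros and cut it into parts of lengths $\ell_j$, $j\in\cc S\setminus\{k\}$. Worker $j$ broadcasts the XOR of the parts indexed by $j$. Each receiver knows every summand except its own.
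\end{IEEEproof}

Fix $k\in\cc V\cap\cc K_c$ and a group $\cc T'$ that does not contain $k$. Worker $k$ needs $\gamma_k$ packets from batch $\cc T'$. Cut them into $t_c$ equal pieces indexed by $j\in\cc T'\cap\cc K_c$, and allot piece $j$ to the group
\[
\cc T=(\cc T'\setminus\{j\})\cup\{k\}.
\]
Every needed piece is allotted once. A group $\cc T\ni k$ receives one piece for $k$ for each $j\in\cc K_c\setminus\cc T$. These pieces form a string of $(K_c-t_c)\gamma_k/t_c=a_k$ packets, and every connected worker in $\cc T\setminus\{k\}$ knows this string.

Now process each group, with $\cc S=\cc T\cap\cc V$. Feasibility gives $\cc S\ne\emptyset$. If $|\cc S|\ge2$, apply Lemma~\ref{lem:exchange}. If $\cc S=\{k\}$, let each piece be sent uncoded by a connected worker that stores its batch; such a worker exists by feasibility. In both cases the cost is $\varphi(\cc S)$ packets. A packet contributes $1/(QF)$ to the load, which proves Theorem~\ref{thm:load}.

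\subsection{Delivery without Disconnections}\label{sec:nodisc}
If $C=1$, apply Lemma~\ref{lem:exchange} to each set $\cc A$ of $t_1+1$ workers, where $k\in\cc A$ wants its packet from batch $\cc A\setminus\{k\}$. This gives
\[
QL=\frac{t_1+1}{t_1}\binom{K_1}{t_1+1}\Big/\binom{K_1}{t_1}=\rho_1 .
\]

Let $C\ge2$, and fix a rational $\lambda\in[0,\rho_{\max}]$. For each initial cluster $c$, we first deliver the fraction $(1-\lambda/\rho_c)^+$ of every IV that its workers lack. Choose a set $\cc A\subseteq\cc K_c$ of size $t_c+1$, and a set $\cc A'$ consisting of $t_{c'}$ workers from each other cluster $c'$. Any worker of $\cc A'$ stores all the batches $\cc A'\cup(\cc A\setminus\{k\})$, $k\in\cc A$. One such worker broadcasts the XOR over $k\in\cc A$ of the chosen fraction of the packet that $k$ needs from the corresponding batch. This is the delivery of \cite{mn}, with another cluster acting as the server; for two clusters with $t_c=1$ it appears in \cite[Remark~1]{woolsey}. Over all pairs $(\cc A,\cc A')$, the contribution to $QL$ is
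\[
\frac{K_c-t_c}{t_c+1}\Bigl(1-\frac\lambda{\rho_c}\Bigr)^+=\frac{t_c(\rho_c-\lambda)^+}{t_c+1}.
\]

The remaining fractions are delivered as in Section~\ref{sec:delivery}. Each group has $\tau\ge2$ members. Its $t_c$ members in an initial cluster $c$ want $\min\{\rho_c,\lambda\}$ packets each, and its arriving members want nothing. Lemma~\ref{lem:exchange} gives the second term of \eqref{eq:Rl}. Finally, $R_\lambda$ is piecewise linear with rational breakpoints, so its minimum is attained at a rational $\lambda$. This proves Proposition~\ref{prop:nodisc}.

\subsection{Computational Complexity}\label{sec:complexity}
The delivery of Section~\ref{sec:delivery} treats $F\le N$ groups, each with at most $\tau$ members. To find $\hat\bg$, fix a trial value $\theta$ and test \eqref{eq:test} by dynamic programming over the connected workers. The state consists of the number of functions assigned so far, which is at most $Q$, and the integer $N\sum d_k$ accumulated so far, which is at most $NQ$. For each state we keep the least value of $\sum(d_k-\theta\mu_k)^+$. One trial takes $O(KNQ^3)$ arithmetic operations and returns an assignment with $\Theta\le\theta$ if one exists.

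Feasibility implies $\mu(\cc V)\ge1$. Hence every value of $\Theta$ is a fraction in $(0,Q]$ with denominator at most $N(K+1)$, and distinct values differ by at least $(N(K+1))^{-2}$. Bisection therefore finds a minimizer in $O(\log(NK))$ trials.

\section{Conclusion}\label{sec:conclusion}
Over all feasible disconnection patterns, the worst-case cost of placing the files before the disconnections are known is exactly a factor of $2+1/\ee$ in communication load. The Cartesian product placement attains this factor with one-shot delivery, although the benchmark may use any Shuffle code. Without disconnections, the same placement is within $3/2$ of optimal. We have not determined whether codes that are not one-shot can lower the factor $3/2$ on this placement. Coded storage, and functions that are reduced at several workers, lie outside our results.

\appendices
\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
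Fix a placement, an assignment, and a Shuffle code. Let $\cc I=[Q]\times[N]$ index the IVs. For $k\in\cc V$, let
\[
\cc Y_k=[Q]\times\cc M_k,\qquad \cc W_k=\cc Q_k\times([N]\setminus\cc M_k)
\]
index the local and the wanted IVs. The sets $\cc W_k$ are pairwise disjoint, $\cc W_k\cap\cc Y_k=\emptyset$, and $|\cc W_k|=Nd_k$. For $\cc U\subseteq\cc I$, define
\begin{align*}
f(\cc U)&=\tfrac1T H(X\mid v_{\cc I\setminus\cc U}),\\
f_k(\cc U)&=\tfrac1T\sum_{i:\,k\text{ sends }X_i}H(X_i\mid X_1,\ldots,X_{i-1},v_{\cc I\setminus\cc U}).
\end{align*}
These functions are nonnegative and nondecreasing in $\cc U$. We have $f(\emptyset)=0$, $f=\sum_kf_k$, and $f_k(\cc I)\le NQL_k$. Also,
\begin{equation}\label{eq:silent}
f_k(\cc U)=0\quad\text{if }\cc U\cap\cc Y_k=\emptyset .
\end{equation}
The first two lemmas are forms of the standard arguments in \cite{li,yu} and \cite{edmonds}, respectively.

\begin{lemma}\label{lem:peel}
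For every $k\in\cc V$ and $\cc U\subseteq\cc I$,
\[
f(\cc U)\ge f_k(\cc U)+|\cc U\cap\cc W_k|+f\bigl(\cc U\setminus(\cc Y_k\cup\cc W_k)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $\cc U'=\cc U\setminus\cc Y_k$. Monotonicity and \eqref{eq:silent} give
\[
f(\cc U)-f_k(\cc U)\ge\sum_{j\ne k}f_j(\cc U')=f(\cc U').
\]
The IVs outside $\cc U'$ include all local IVs of $k$. Given them, $X$ determines the IVs in $\cc U'\cap\cc W_k=\cc U\cap\cc W_k$. By independence and the chain rule, $f(\cc U')=|\cc U\cap\cc W_k|+f(\cc U'\setminus\cc W_k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:greedy}
Let $\cc E\subseteq\cc I$ be linearly ordered. There are numbers $x_u$, $u\in\cc E$, such that $x(\cc U)\le f(\cc U)$ for every $\cc U\subseteq\cc E$, with equality if $\cc U$ is an initial segment.
\end{lemma}
\begin{IEEEproof}
For $u\notin\cc U$, the increment $f(\cc U\cup\{u\})-f(\cc U)$ equals
\[
1-\tfrac1TH\bigl(v_u\mid X,v_{\cc I\setminus(\cc U\cup\{u\})}\bigr).
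\]
It is therefore nonincreasing in $\cc U$. Let $x_u$ be this increment when $\cc U$ is the set of all predecessors of $u$ in $\cc E$. Adding the elements of any $\cc U\subseteq\cc E$ in order proves both claims.
\end{IEEEproof}

For integers $p,r\ge0$, define
\[
g(p,r)=\begin{cases}p/r,&p<r,\\(p+1)/(r+1),&p\ge r.\end{cases}
\]
This function satisfies
\begin{align}
(r+1)\,g(p,r)-\min\{g(p,r),1\}&=p,\label{eq:g1}\\
g(p,r)+g(r,p)&\ge2.\label{eq:g2}
\end{align}
Equation \eqref{eq:g1} is immediate in each case. For \eqref{eq:g2}, note that $g(p,p)=1$, and that for integers $p>r$,
\[
g(p,r)+g(r,p)-2=(p-r)\Bigl(\frac1{r+1}-\frac1p\Bigr)\ge0 .
\]

Fix $\cc B\subseteq\cc V$, and let $\cc S_n=\{k\in\cc B:n\in\cc M_k\}$ be the holders of file $n$ in $\cc B$. The next lemma compares every $\cc S_n$ with one reference set.

\begin{lemma}\label{lem:reference}
For $\cc J\subseteq\cc B$, put $p_n=|\cc J\setminus\cc S_n|$ and $r_n=|\cc S_n\setminus\cc J|$. Then
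\begin{multline}\label{eq:reference}
|\cc J|f(\cc I)+\sum_{k\in\cc V\setminus\cc B}f_k(\cc I)\\
\ge Nd(\cc J)+\sum_{n=1}^N\gamma\bigl(\cc B\setminus(\cc J\cup\cc S_n)\bigr)\,g(p_n,r_n).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $\cc B'=\cc B\setminus\cc J$ and $\cc E=\bigcup_{k\in\cc B'}\cc W_k$. For $u=(q,n)\in\cc E$, write $p_u=p_n$, $r_u=r_n$, and $g_u=g(p_n,r_n)$. The last sum in \eqref{eq:reference} is $\sum_{u\in\cc E}g_u$. Order $\cc E$ by nonincreasing $g_u$, and take $x$ from Lemma~\ref{lem:greedy}.

\emph{Workers in $\cc J$.}
For $k\in\cc J$, the set $\cc E$ is disjoint from $\cc W_k$. Lemma~\ref{lem:peel} with $\cc U=\cc I$, monotonicity, and Lemma~\ref{lem:greedy} give
\[
f(\cc I)\ge f_k(\cc I)+Nd_k+x(\cc E\setminus\cc Y_k).
\]
An element $u\in\cc E$ lies outside $\cc Y_k$ for exactly $p_u$ workers $k\in\cc J$. Summing over $\cc J$ yields
\begin{equation}\label{eq:J}
|\cc J|f(\cc I)\ge\sum_{k\in\cc J}f_k(\cc I)+Nd(\cc J)+\sum_{u\in\cc E}p_ux_u .
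\end{equation}

\emph{Workers in $\cc B'$.}
For $s\ge0$, the set $\cc U_s=\{u\in\cc E:g_u>s\}$ is an initial segment, so $f(\cc U_s)=x(\cc U_s)$. For $k\in\cc B'$, Lemmas~\ref{lem:peel} and~\ref{lem:greedy} then give
\[
f_k(\cc U_s)+|\cc U_s\cap\cc W_k|\le x\bigl(\cc U_s\cap(\cc Y_k\cup\cc W_k)\bigr).
\]
Each $u\in\cc E$ is wanted by exactly one worker of $\cc B'$ and is local to exactly $r_u$ others. Hence
\begin{equation}\label{eq:level}
|\cc U_s|\le\sum_{u\in\cc U_s}(r_u+1)x_u-\sum_{k\in\cc B'}f_k(\cc U_s).
\end{equation}
Put $\sigma=\sum_{k\in\cc V\setminus\cc B'}f_k(\cc I)$. The last sum in \eqref{eq:level} is nonnegative. It is also at least $f(\cc U_s)-\sigma=x(\cc U_s)-\sigma$. Use the second estimate for $s<1$ and the first for $s\ge1$, and integrate \eqref{eq:level} over $s\ge0$. By \eqref{eq:g1},
\begin{align*}
\sum_{u\in\cc E}g_u&\le\sigma+\sum_{u\in\cc E}\bigl[(r_u+1)g_u-\min\{g_u,1\}\bigr]x_u\\
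&=\sigma+\sum_{u\in\cc E}p_ux_u .
\end{align*}
Since $\cc V\setminus\cc B'$ is the disjoint union of $\cc J$ and $\cc V\setminus\cc B$, combining this with \eqref{eq:J} proves the lemma.
\end{IEEEproof}

Now take $\cc J=\cc S_m$ and average \eqref{eq:reference} over the files $m\in[N]$. Worker $k\in\cc B$ belongs to $\cc S_m$ for a fraction $\mu_k$ of the files. So $|\cc J|$ averages to $\mu(\cc B)$, and $d(\cc J)$ averages to $\sum_{k\in\cc B}\mu_kd_k$. The last term averages to
\[
\frac1N\sum_{m,n}\gamma\bigl(\cc B\setminus(\cc S_m\cup\cc S_n)\bigr)\,g\bigl(|\cc S_m\setminus\cc S_n|,|\cc S_n\setminus\cc S_m|\bigr).
\]
The first factor is symmetric in $m$ and $n$. By \eqref{eq:g2}, the expression is at least
\[
\frac1N\sum_{m,n}\gamma\bigl(\cc B\setminus(\cc S_m\cup\cc S_n)\bigr)=N\sum_{k\in\cc B}\gamma_k(1-\mu_k)^2 .
\]
Because $\mu_kd_k+\gamma_k(1-\mu_k)^2=d_k$, we obtain
\[
\mu(\cc B)f(\cc I)+\sum_{k\in\cc V\setminus\cc B}f_k(\cc I)\ge Nd(\cc B).
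\]
The bounds $f_k(\cc I)\le NQL_k$ now give \eqref{eq:converse}. Its last sum is zero for $\cc B=\cc V$ and is at most $L$ for every $\cc B$. This proves $QL\ge\Theta(\bg)$.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
\subsection{Arbitrary Feasible Disconnections}
Put $\theta=\Theta(\bg)>0$. Let $b_k=\min\{a_k/\theta,1\}$ for $k\in\cc V$, and $b_k=1$ for $k\in\cc D$. Define
\[
\alpha=\sum_{k\in\cc V}\Bigl(\frac{d_k}\theta-\mu_k\Bigr)^+,\qquad
\beta=\sum_{k\in\cc V}\Bigl(\mu_k-\frac{d_k}\theta\Bigr)^+ .
\]
Then $\alpha-\beta=d(\cc V)/\theta-\mu(\cc V)$, so the two conditions in \eqref{eq:test} read
\begin{equation}\label{eq:ab}
\alpha\le\beta,\qquad\alpha\le1 .
\end{equation}

We claim that every nonempty $\cc S\subseteq\cc V$ satisfies
\begin{equation}\label{eq:group}
\frac{\varphi(\cc S)}\theta\le1+\sum_{k\in\cc S}\Bigl(\frac{a_k}\theta-1\Bigr)^++\prod_{k\in\cc S}b_k .
\end{equation}
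The first two terms already bound $\max_{k\in\cc S}a_k/\theta$, which settles $|\cc S|=1$. For $|\cc S|\ge2$, use $a_k/\theta=b_k+(a_k/\theta-1)^+$ and
\[
b(\cc S)\le|\cc S|-1+\prod_{k\in\cc S}b_k .
\]
The latter is the inequality $\prod(1-y_k)\ge1-\sum y_k$ for $y_k=1-b_k\in[0,1]$. Dividing by $|\cc S|-1\ge1$ shows that the right side of \eqref{eq:group} also bounds $a(\cc S)/(\theta(|\cc S|-1))$. This proves the claim.

Average \eqref{eq:group} over $\cc S=\cc T\cap\cc V$, where $\cc T$ is a uniformly random group. Since $\Pr[k\in\cc T]=\mu_k$ and $\mu_ka_k=d_k$, the sum has mean $\alpha$. The sets $\cc T\cap\cc K_c$ are independent uniform $t_c$-subsets. Maclaurin's inequality \cite{hlp} states that the mean product over the $t$-subsets of a list of nonnegative numbers is at most the $t$-th power of their arithmetic mean. With $y\le\ee^{y-1}$, it gives
\begin{align*}
\mathbb E\prod_{k\in\cc T}b_k&\le\prod_c\Bigl(\frac{b(\cc K_c)}{K_c}\Bigr)^{t_c}\\
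&\le\exp\Bigl(-\sum_{k\in[K]}\mu_k(1-b_k)\Bigr)=\ee^{-\beta}.
\end{align*}
By \eqref{eq:load} and \eqref{eq:ab},
\[
\frac{Q\Lex(\cc D,\bg)}{\Theta(\bg)}\le1+\alpha+\ee^{-\beta}\le1+\alpha+\ee^{-\alpha}\le2+\frac1\ee ,
\]
because $\alpha+\ee^{-\alpha}$ is increasing on $[0,1]$. Theorem~\ref{thm:converse} now gives the first assertion of part (a). It also gives $\Theta(\hat\bg)\le\Theta(\bg)\le QL^*(\cc D,\bg)$ for every $\bg$, and \eqref{eq:main} follows.

\subsection{No Disconnections}
Here $\mu(\cc V)=\tau$, and an initial cluster has $d(\cc K_c)=t_c\rho_c$ and $\mu(\cc K_c)=t_c$. Put $\theta=\Theta(\bg)\le QL^*(\emptyset)$. Conditions \eqref{eq:test} become
\begin{equation}\label{eq:cl}
\sum_{c\le C_{\rm ini}}t_c\rho_c\le\tau\theta,\qquad
\sum_{c\le C_{\rm ini}}t_c(\rho_c-\theta)^+\le\theta .
\end{equation}

We begin with the exact cases. If $C=1$, then $QL_0=\rho_1\le\theta$. If $C_{\rm ini}=1$ and $C\ge2$, then $R_0=t_1\rho_1/(t_1+1)\le\theta$. If $C_{\rm ini}\ge2$ and $\tau\le2$, then $C=2$ and $t_1=t_2=1$, so $R_0=(\rho_1+\rho_2)/2\le\theta$. In each case $L_0=L^*(\emptyset)$.

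Now let $C_{\rm ini}\ge2$ and $\tau\ge3$. Fix an initial cluster with ratio $\rho_{\max}$ and replication $t_\star$. Let $\rho'$ be the largest ratio among the other initial clusters. Since $d_k\le\rho_{\max}\mu_k$ for all $k$, we have $\theta\le\rho_{\max}$. We may therefore choose
\[
\lambda=\max\{\theta,\rho'\},\qquad y=t_\star(\rho_{\max}-\lambda)\ge0 .
\]
The second condition in \eqref{eq:cl} yields
\begin{multline}\label{eq:y}
y+(t_\star+1)(\lambda-\theta)\\
=t_\star(\rho_{\max}-\theta)+(\rho'-\theta)^+\le\theta .
\end{multline}
In particular $y\le\theta$. The first sum in \eqref{eq:Rl} equals $y/(t_\star+1)$.

If the maximum in \eqref{eq:Rl} equals $\lambda$, then \eqref{eq:y} gives
\[
R_\lambda=\frac y{t_\star+1}+\lambda\le\theta+\frac\theta{t_\star+1}.
\]
This case always occurs when $C_{\rm new}\ge1$, because then $\sum_{c\le C_{\rm ini}}t_c\le\tau-1$.

Otherwise, the first condition in \eqref{eq:cl} gives $\sum_{c\le C_{\rm ini}}t_c\min\{\rho_c,\lambda\}\le\tau\theta-y$. Hence
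\begin{align*}
R_\lambda&\le\theta+\frac y{t_\star+1}+\frac{\theta-y}{\tau-1}\\
&\le\theta+\theta\max\Bigl\{\frac1{t_\star+1},\frac1{\tau-1}\Bigr\}.
\end{align*}
This proves \eqref{eq:nodiscgap}. Both fractions are at most $1/2$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $h\ge9$ be an integer. The initial cluster has $(K_1,t_1)=(2h,4)$, so $Q=2h$. One arriving cluster has $(K_2,t_2)=(h,h-1)$. There are $h$ further arriving clusters, each with $(K_c,t_c)=(h,1)$. Note that $h^2$ divides $F$, and hence $N$.

Call $\cc D$ \emph{special} if its survivors are one worker of cluster $1$, two workers of cluster $2$, and one worker of each further cluster. We relabel the first three as $0$, $1$, and $2$, and call the other $h$ survivors \emph{helpers}. Their cache fractions are
\[
\mu_0=2/h,\qquad\mu_1=\mu_2=1-1/h,
\]
and $1/h$ for each helper. A special set is feasible, since cluster $2$ loses only $h-2<t_2$ workers.

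\subsection{The Benchmark}
We show that every special $\cc D$ has
\begin{equation}\label{eq:bench}
QL^*(\cc D)\le1 .
\end{equation}
Take $(\gamma_0,\gamma_1,\gamma_2)=(1,h,h-1)$. Divide the files into $h$ equal blocks and store one block at each helper. Choose disjoint file sets $\cc A_1$ and $\cc A_2$, each containing $N/h^2$ files of every block. Worker $i\in\{1,2\}$ stores all files outside $\cc A_i$, and worker $0$ stores $\cc A_1\cup\cc A_2$. These caches have the prescribed sizes.

From each block, each of the workers $0,1,2$ lacks at most $N/h$ needed IVs, and the other two know them. The helper of the block broadcasts the zero-padded XOR of the three strings. In total $N$ IV lengths are sent, which proves \eqref{eq:bench}.

\subsection{Choosing the Disconnections}
Fix any placement $\cc M$. Suppose that some file has fewer than $t_c$ copies in some cluster $c$. The set of all its holders is then a feasible $\cc D$ for which no Shuffle code exists, while $L^*(\cc D)$ is finite by Theorem~\ref{thm:load}. The theorem holds in this case. Otherwise, counting storage shows that every file has exactly $t_c$ copies in every cluster $c$.

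For a special $\cc D$ and $i\in\{1,2\}$, worker $i$ lacks $N/h$ files. Let $\eta_i$ be the fraction of these that worker $0$ also lacks. Let $\kappa_i$ be the fraction of them stored by at least one helper. Choose the survivors uniformly at random, independently in different clusters. Any given file is then absent from worker $i$ with probability $1/h$, absent from worker $0$ with probability $1-2/h$, and stored by each helper with probability $1/h$. These events are independent, so
\[
\mathbb E\,\eta_i=1-\frac2h,\qquad\mathbb E\,\kappa_i=1-\Bigl(1-\frac1h\Bigr)^h .
\]
We can therefore fix a special $\cc D$ with
\begin{equation}\label{eq:xi}
\eta_1+\eta_2-1-\frac{\kappa_1+\kappa_2}4\ge\xi_h,
\end{equation}
where
\[
\xi_h=\frac{1+(1-1/h)^h}2-\frac4h>0 .
\]

\subsection{A Bound for Every Assignment and Code}
Consider any assignment and any Shuffle code for $(\cc M,\cc D)$. By \eqref{eq:bench}, we may assume $QL\le3$. Let $\cc B$ consist of worker $0$ and the helpers, so that $\mu(\cc B)=1+2/h$. Theorem~\ref{thm:converse} gives
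\[
\gamma(\cc B)(1-2/h)\le d(\cc B)\le3(2+2/h).
\]
Thus $\gamma(\cc B)\le12$, and
\begin{equation}\label{eq:many}
\gamma_1+\gamma_2\ge2h-12 .
\end{equation}

We use the notation of Appendix~\ref{app:converse}. Put $\cc U=(\cc W_1\cup\cc W_2)\setminus\cc Y_0$. Since worker $0$ keeps its function, Lemma~\ref{lem:peel} with $k=0$ yields
\begin{equation}\label{eq:zero}
NQL\ge f(\cc I)\ge N(1-2/h)+f(\cc U).
\end{equation}

Let $\{i,j\}=\{1,2\}$. Let $\cc U'$ be the part of $\cc U\cap\cc W_j$ that is local to no helper. Then $|\cc U'|\ge\gamma_j(\eta_j-\kappa_j)N/h$. No connected worker other than $i$ has a local IV in $\cc U'$. By \eqref{eq:silent} and Lemma~\ref{lem:peel} with $k=j$,
\[
f_i(\cc U)\ge f_i(\cc U')=f(\cc U')\ge|\cc U'| .
\]
Lemma~\ref{lem:peel} with $k=i$ and $|\cc U\cap\cc W_i|=\gamma_i\eta_iN/h$ now gives
\[
f(\cc U)\ge\frac Nh\bigl(\gamma_1\eta_1+\gamma_2\eta_2-\gamma_j\kappa_j\bigr).
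\]
This holds for both values of $j$, and
\[
\min_j\gamma_j\kappa_j\le\sqrt{\gamma_1\gamma_2\kappa_1\kappa_2}\le\frac{(\gamma_1+\gamma_2)(\kappa_1+\kappa_2)}4 .
\]
Both $\eta_1$ and $\eta_2$ are at least $\eta_1+\eta_2-1$. So \eqref{eq:xi} implies $f(\cc U)\ge(\gamma_1+\gamma_2)\xi_hN/h$. With \eqref{eq:many} and \eqref{eq:zero}, we conclude that
\[
QL\ge1-\frac2h+\Bigl(2-\frac{12}h\Bigr)\xi_h .
\]
The right side depends only on $h$, and it tends to $2+1/\ee$ as $h\to\infty$. Together with \eqref{eq:bench}, this proves the theorem.

\end{document}
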